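# Optimal Gaussian Deconvolution via a Single-Head Attention Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a weight-tied transformer can recover the mixing measure of a Gaussian mixture, with the noise level entering only through the time for which its flow is run. The block has one softmax head, width $3d$, and a linear feed-forward part. At high temperature its tokens follow the backward heat flow, although that equation is ill posed. With the raw observations as tokens, the output is consistent for every mixing measure with a finite fourth moment. With a fixed dithering of the input, it attains the minimax Wasserstein rate $(\log n)^{-1/2}$ in every dimension. On the line, we also show that the high-temperature flow almost surely collapses in finite time onto a prescribed number $k$ of clusters, up to $k$ stray tokens. The clusters and the collapse time estimate a $k$-component mixture and its unknown variance at the optimal rates.

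## 1. Introduction

A deep transformer moves its tokens like a system of interacting particles, and so defines a flow on probability measures (Sander et al., 2022; Geshkovski et al., 2025). Much is known about how such flows form clusters. Much less is known about which statistical problems they solve.

Gaussian mixtures are a natural test. Zimin et al. (2025) trained one attention block, shared across layers, to carry a sample from $\nu\star\mathcal N(0,\sigma^2I_d)$ to the mixing measure $\nu$. Their block is never told the signal-to-noise ratio (SNR), which only sets the flow time $T=F(\mathrm{SNR})$. This is a strong constraint, since one vector field must serve all mixing measures and all noise levels. Their experiments raise the question of whether such a flow can be consistent, and whether it can be optimal.

Removing Gaussian noise continuously means running the heat equation backward, and recent work seeks this equation in low-temperature attention. Bruno et al. (2025) show that its smooth solutions satisfy the attention equation up to a vanishing residual, and Bruno et al. (2026) identify one attention update with one Euler step. Because the equation is ill posed, these facts do not imply convergence. Smart et al. (2026) prove recovery when $\nu$ is Gaussian, and treat other priors under an assumption of mean-field recovery. Ganguly & Sengupta (2026) obtain rates, again for Gaussian $\nu$. Other constructions make transformers emulate EM or spectral algorithms for a given number of components (He et al., 2025; Chen et al., 2025).

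We answer both questions positively, by adding a velocity to each token and working at *high* temperature. One head then performs score matching over trigonometric polynomials (Proposition 2.1). Our main step shows that the resulting flow is stable in relative entropy around regular solutions of the backward heat equation, with a growth rate independent of the polynomial degree (Theorem 2.2). This yields minimax deconvolution without separation or shape assumptions (Theorem 5.1). In dimension one, we follow the flow up to its singular time (Theorem 5.2).

## 2. Backward heat flow in self-attention dynamics

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Each of $N$ tokens has a position $x_i\in\mathbb T^d$ and a velocity $v_i\in\mathbb R^d$. For a finite set $\Omega\subset\mathbb Z^d$, put

$$D(z)=\frac1{|\Omega|}\sum_{\omega\in\Omega}\cos(\omega\cdot z),\qquad A_{ij}=\frac{e^{\beta D(x_i-x_j)}}{\sum_l e^{\beta D(x_i-x_l)}}.$$

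We study the autonomous dynamics

$$\dot x_i=v_i,\qquad \varepsilon\dot v_i=\sum_jA_{ij}\big(\beta\nabla D(x_i-x_j)-v_j\big)-\lambda v_i.\tag{1}$$

The *transformer with $L$ layers and flow time $T$* takes $L$ forward Euler steps of (1), of size $h=T/L$, starting from $v=0$. We write $x(t)$ for the linear interpolation of its positions and $\mu_t$ for their empirical measure.

Fix an integer degree $M\ge1$. We use two heads.

- The **narrow head** has $\Omega=\{e_1,\dots,e_d\}$. For it, set $r=M$ and $G=(2dM)^M$.
- The **wide head** has $\Omega=\{\xi:|\xi|_1\le M\}$. For it, set $r=1$ and $G=(2M+1)^d$.

In both cases we take

$$\lambda=\beta^{r+1/2},\qquad \varepsilon=\lambda^6.$$

The narrow head is our main model. Its queries and keys are $z_i=(\cos x_i,\sin x_i)\in\mathbb R^{2d}$, and its values are linear in $(z_j,v_j)\in\mathbb R^{3d}$. Indeed, $\nabla D(x_i-x_j)$ is the projection of $z_j/d$ onto the tangent space at $z_i$. For $d=1$ this term is the usual self-attention field on the circle, and the addition in (1) is that the same head also averages velocities. Tokens with velocities appear, for other purposes, in Zimin et al. (2026) and Stein et al. (2026).

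We take densities with respect to the uniform probability measure on $\mathbb T^d$ and write $m_\xi(\mu)=\int e^{-i\xi\cdot x}d\mu$, with the same notation for functions. Let $\mathcal P$ be the space of $\mathbb R^d$-valued trigonometric polynomials with frequencies $|\xi|_1\le M$, normed by $\|g\|_*=\sum_\xi|m_\xi(g)|$. For $\kappa>0$, call $\mu$ *$\kappa$-nondegenerate* if $\int|g|^2d\mu\ge\kappa\|g\|_*^2$ for all $g\in\mathcal P$. There is then a unique $S[\mu]\in\mathcal P$ such that

$$\int g\cdot S[\mu]\,d\mu=-\int\operatorname{div}g\,d\mu\qquad\text{for all }g\in\mathcal P.\tag{2}$$

This is the score matching estimate of $\nabla\log\mu$ (Hyvärinen, 2005). It defines the *score flow*

$$\dot x_i=S[\mu_t](x_i).\tag{3}$$

For a Lipschitz path of configurations, we measure its departure from (3) by

$$\mathrm{Err}_\kappa=\int_0^T\mathbf 1\{\mu_t\text{ is }\kappa\text{-nondegenerate}\}\Big(\frac1N\sum_i\big|\dot x_i-S[\mu_t](x_i)\big|^2\Big)^{1/2}dt.$$

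Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$.

**Proposition 2.1.** *Suppose that $\beta\le c/(NM^2)$ and $h\le\varepsilon/2$. For either head, any initial positions and any $\kappa\in(0,1]$, the transformer satisfies*

$$\mathrm{Err}_\kappa\le C(1+T)\,\kappa^{-1}M^2G^{1/2}\beta^{1/4}.$$

The proof is in Appendix A. It combines three known ideas. Repeated attention solves kernel linear systems (Cheng et al., 2024). The system solved here is essentially that of the Stein gradient estimator (Li & Turner, 2018). Finally, flat kernels act as polynomial projections (Barthelmé et al., 2023).

Testing (2) with gradients shows that along the score flow

$$\frac{d}{dt}m_\xi(\mu_t)=|\xi|^2m_\xi(\mu_t),\qquad|\xi|_1\le M.\tag{4}$$

Low moments therefore obey the backward heat equation exactly, for as long as the flow exists. Lempereur et al. (2026) use a similar identity to guide a sampler. The difficulty is existence. The field $S[\mu]$ depends on moments up to degree $2M$, which (4) does not control, and $\mu_t$ may degenerate. The next theorem rules this out near a regular solution.

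Call a positive density $\rho$ *$B$-regular* if $\nabla\log\rho$ extends holomorphically to $\{|\operatorname{Im}z|_\infty<1/B\}$ with modulus at most $B$.

**Theorem 2.2.** *There is $C_0=C_0(d)\ge1$ with the following property. Let $T\le1$, $B,\Lambda\ge1$ and $2C_0B\Lambda\le M\le e^\Lambda$, and put $\eta=e^{-C_0\Lambda}$. Let $(\rho_t)_{t\le T}$ be smooth probability densities solving $\partial_t\rho=-\Delta\rho$, and let $\mu_t$ be the empirical measure of a Lipschitz path of configurations. Assume that:*

*(i) $\rho_t\ge e^{-\Lambda}$, and $\rho_t$ is $B_t$-regular for a continuous function $B_t\in[1,B]$ with $\int_0^TB_t^2\,dt\le\Lambda$;*

*(ii) $W_2(\mu_0,\rho_0)\le\eta$, and $|m_\xi(\mu_0-\rho_0)|\le\eta e^{-TM^2}$ for $|\xi|_1\le M$;*

*(iii) $\mathrm{Err}_\eta\le\eta e^{-TM^2}$.*

*Then $W_2(\mu_t,\rho_t)\le e^{-\Lambda}$ for all $t\le T$.*

The proof is in Appendix B. Relative entropy is a standard tool for score-driven particles in forward time (Boffi & Vanden-Eijnden, 2023), where it is dissipated. In backward time it is produced, at a rate that could be of order $M^2$. This would overwhelm the error $e^{-cM}$ made in approximating an analytic score. We show that (4) cancels the one term that contains a derivative, which lowers the rate to $10B_t^2$.

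## 3. Estimation procedure

We observe independent $X_1,\dots,X_n\sim\nu\star\mathcal N(0,\sigma^2I_d)$ in $\mathbb R^d$, with $\sigma\le1$. Given a scale $R\ge1$, we place the data on $\mathbb T^d$ with one of three encoders.

- **Plain.** Each observation gives one token, at $X_i/R$.
- **Registers.** We add to the plain tokens a regular grid of $\lfloor(n/\log^2n)^{1/d}\rfloor^d$ tokens that carry no data.
- **Dithered.** Each observation gives the tokens $X_i/R+\zeta$, where $\zeta$ ranges over a fixed set of at most $n$ offsets. The offsets discretize a band-limited kernel of the kind used in classical deconvolution; see Appendix C.4.

We run the transformer, represent each final position in $[-\pi,\pi)^d$, and multiply it by $R$. The estimate $\hat\nu$ is the unweighted empirical measure of the resulting points. The encoder, the block and the decoder depend on $n$ and $d$ only.

## 4. Controlling SNR via flow time

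The noise level is used once, to set

$$T=F(\sigma)=\Big(\frac{\sigma^2}{2R^2}-\tau\Big)_+.\tag{5}$$

Table 1 lists the scale $R$, the margin $\tau$, the order of the degree $M$, and the resulting rate $\psi_n$. The degree and the constant $C_2$ are specified in Appendix C.

| Encoder | Tokens | $R$ | $\tau$ | Order of $M$ | $\psi_n$ |
|---|---|---|---|---|---|
| Plain | $n$ | $(\log n)^{1/15}$ | $R^{-4}$ | $R^8$ | $(\log n)^{-1/15}$ |
| Registers | $(1+o(1))n$ | $\sqrt{\log n}$ | $C_2(\log\log n)^5/\log^2n$ | $\log n$ | $(\log\log n)^{5/2}/\sqrt{\log n}$ |
| Dithered | $\le n^2$ | $\sqrt{\log n}$ | $0$ | $\log^2n$ | $1/\sqrt{\log n}$ |

*Table 1. Parameters and rates.*

Zimin et al. (2025) define the SNR as the variance of $\nu$ divided by $d\sigma^2$. For observations of unit variance per coordinate, $\sigma^2=1/(1+\mathrm{SNR})$. With the dithered encoder, (5) then reads

$$T=\frac1{2(1+\mathrm{SNR})\log n}.$$

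This time decreases with the SNR and does not depend on depth. The step $h=T/L$ is their uniform schedule.

## 5. Results

**Theorem 5.1.** *Fix $d\ge1$, an encoder with its parameters from Table 1, and $n\ge n_0(d)$. Use the narrow head with $\beta=e^{-(\log n)^4}$, any number $L\ge1/\varepsilon$ of layers, and the flow time (5). Then for every $\sigma\in[0,1]$ and every probability measure $\nu$ on $\mathbb R^d$,*

$$\mathbb E\,W_2^2(\hat\nu,\nu)\le C\Big(1+\int|x|^4d\nu\Big)\psi_n^2.$$

*For the plain and register encoders, the same bound holds for the wide head with $\beta=n^{-2}$ and $L\ge n^{18}$.*

*Conversely, for $0<\sigma\le1$, every estimator has risk at least $c\sigma^2/\log n$ at some $\nu$ with $\int|x|^4d\nu\le d(d+2)$. Hence the dithered transformer is minimax rate-optimal over this class at every fixed noise level.*

The proof is in Appendix C. The lower bound is classical (Dedecker & Michel, 2013), and we include a short proof. The theorem also describes intermediate times. For $\sigma'\le\sigma$, apply it with noise level $\sigma'$: at time $F(\sigma')$, the tokens estimate $\nu\star\mathcal N(0,(\sigma^2-\sigma'^2)I_d)$ at the same rate.

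Zimin et al. (2025) suggest that choosing the SNR plays the same role as choosing the number of clusters. In dimension one the correspondence is exact for the limiting flow: the degree $M$ fixes the number of clusters, and the flow then finds the noise level.

**Theorem 5.2.** *Let $d=1$, $M=k$ and $N=n\ge2k+1$. Let $[0,T^*)$ be the maximal interval of existence of the score flow (3).*

*(a) For Lebesgue-almost every initial configuration, $T^*<\infty$ and the tokens converge as $t\uparrow T^*$. The limit occupies exactly $2k$ points of the circle, and every second point holds a single token. Thus all but $k$ tokens lie on $k$ points. For each $T<T^*$, the transformer with $h\le\varepsilon/2$ converges to the score flow on $[0,T]$ as $\beta\to0$.*

*(b) Suppose that $\nu$ has at most $k$ atoms, all in $[-1,1]$, and that $0<\sigma\le1$. Use the plain encoder with $R=1$, and let $\hat\nu$ be the decoded limit in (a). Then*

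$$\mathbb E\,W_2^2(\hat\nu,\nu)+\mathbb E\min\{1,|2T^*-\sigma^2|\}\le C_k\,n^{-1/(2k)}.$$

The proof is in Appendix D. No separation and no lower bound on the weights are needed. For $k\ge2$ and unknown $\sigma$, the minimax errors are of order $n^{-1/(4k)}$ in $W_1$ and $n^{-1/(2k)}$ for $\sigma^2$ (Wu & Yang, 2020, Theorem 1 and Section 5), so both rates are optimal. The collapse realizes a trigonometric version of the moment estimator of Lindsay (1989). The alternation of clusters and single tokens echoes the extrema of power sums on Vandermonde varieties (Arnold, 1986).

## 6. Conclusion

A single attention head, shared across layers and blind to the noise level, can deconvolve Gaussian mixtures at the minimax rate. Flow time is therefore a sufficient control for the SNR.

Our weights are constructed, and we do not show that training finds them. We assume exact arithmetic, and the depth bound is large: $\exp(O(\log^6n))$ for the narrow head, and polynomial for the wide head, whose width is $O(\log^dn)$. For finite mixtures in dimension $d\ge2$ we obtain only the logarithmic rates of Theorem 5.1. Whether the score flow achieves polynomial rates there remains open.

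## A. Proof of Proposition 2.1

Lift the positions to $\mathbb R^d$. On $(\mathbb R^d)^N$, use the inner product $\langle u,u'\rangle=N^{-1}\sum_iu_i\cdot u_i'$ and its norm $\|\cdot\|$.

Write $K=e^{\beta D}=\sum_\xi c_\xi e^{i\xi\cdot z}$. The Taylor term $\beta^jD^j/j!$ has nonnegative Fourier coefficients with sum $\beta^j/j!$. Its frequencies satisfy $|\xi|_1\le jM$, and they satisfy $|\xi|_1\le M$ when $j\le r$. Hence all $c_\xi\ge0$, and

$$\sum_{|\xi|_1>M}|\xi|_1c_\xi\le3M\beta^{r+1},\qquad c_\xi\ge\beta^r/G\quad\text{for }|\xi|_1\le M.\tag{6}$$

The lower bound comes from the term $j=|\xi|_1$ for the narrow head, and from $j=1$ for the wide head.

For a configuration $x$, define

$$\mathsf K_{ij}=\frac{K(x_i-x_j)}N,\quad Z=\operatorname{diag}(\mathsf K\mathbf 1),\quad b_i=\frac1N\sum_j\nabla K(x_i-x_j),\quad V(x)=(\mathsf K+\lambda Z)^{-1}b.$$

Here $\mathsf K\succeq0$, $e^{-\beta}\le Z_{ii}\le e^\beta$, and $A=Z^{-1}\mathsf K$. The second equation of (1) becomes

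$$\varepsilon\dot v=-(A+\lambda)(v-V(x)).$$

### A.1. The equilibrium velocity

Suppose that the empirical measure $\mu$ of $x$ is $\kappa$-nondegenerate. Write $S$ both for $S[\mu]$ and for its vector of values at the tokens. Taking $g=S$ in (2) gives $\kappa\|S\|_*^2\le M\|S\|_*$, so $\|S\|_*\le\Gamma:=M/\kappa$. We have

$$(b-\mathsf KS)_j=\sum_\xi c_\xi e^{i\xi\cdot x_j}\int\big(i\xi-S(y)\big)e^{-i\xi\cdot y}\,d\mu(y).$$

The terms with $|\xi|_1\le M$ vanish by (2). Thus $\|b-\mathsf KS\|\le C\Gamma M\beta^{r+1}$ by (6).

The difference $u=V-S$ solves

$$(\mathsf K+\lambda Z)u=(b-\mathsf KS)-\lambda(Z-I)S-\lambda S.\tag{7}$$

Put $\tilde u(\xi)=N^{-1}\sum_ju_je^{i\xi\cdot x_j}$, so that $\langle u,\mathsf Ku\rangle=\sum_\xi c_\xi|\tilde u(\xi)|^2$. By (6),

$$\lambda|\langle u,S\rangle|\le\lambda\Gamma\max_{|\xi|_1\le M}|\tilde u(\xi)|\le\lambda\Gamma\sqrt{G\beta^{-r}\langle u,\mathsf Ku\rangle}\le\langle u,\mathsf Ku\rangle+\lambda^2\Gamma^2G\beta^{-r}.$$

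Pair (7) with $u$ and divide by $\lambda=\beta^{r+1/2}$. This gives

$$\tfrac12\|u\|^2\le C\Gamma M\beta^{1/2}\|u\|+\Gamma^2G\beta^{1/2},$$

and therefore

$$\|V-S\|\le C\kappa^{-1}M^2G^{1/2}\beta^{1/4}.\tag{8}$$

### A.2. The layers track the equilibrium

The first two derivatives of $K$ are bounded by $C\beta M^2$, and $|x_i-x_i'|\le\sqrt N\|x-x'\|$. Our assumption on $\beta$ thus gives $\|b\|\le1/2$. It also makes $b,\mathsf K,Z$ and $\log Z$ 1-Lipschitz in $x$, with the operator norm on matrices. Consequently $\|V\|\le1/\lambda$, and $V$ is Lipschitz with constant $6\lambda^{-2}\le\lambda^{-3}$.

Let $|u|_x^2=\langle u,Z(x)u\rangle$. This norm is within a factor 2 of $\|\cdot\|$, and $|u|_{x'}\le e^{\|x-x'\|}|u|_x$. The matrix $A(x)$ is self-adjoint for it, with spectrum in $[0,1]$.

Let $(x^l,v^l)$ be the state at layer $l$, and put $u^l=v^l-V(x^l)$ and $y_l=|u^l|_{x^l}$. Then

$$u^{l+1}=\Big(I-\frac h\varepsilon\big(A(x^l)+\lambda\big)\Big)u^l+V(x^l)-V(x^{l+1}).$$

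We have $y_0\le2/\lambda$. If $y_l\le2/\lambda$, then $\|x^{l+1}-x^l\|=h\|v^l\|\le5h/\lambda$. Since $h\le\varepsilon/2$ and $\varepsilon=\lambda^6$,

$$y_{l+1}\le e^{5h/\lambda}(1-h\lambda^{-5})y_l+10h\lambda^{-4}\le\big(1-\tfrac12h\lambda^{-5}\big)y_l+10h\lambda^{-4}.$$

This recursion preserves the bound $2/\lambda$. It also gives $y_l\le(1-\frac12h\lambda^{-5})^l\,2/\lambda+20\lambda$, so $h\sum_{l<L}y_l\le4\lambda^4+20T\lambda$.

On the $l$-th time step, $\|\dot x-V(x(t))\|\le2y_l+5h\lambda^{-4}$. Hence

$$\int_0^T\|\dot x-V(x(t))\|\,dt\le C(1+T)\lambda.$$

Together with (8), this proves the proposition. ∎

## B. Proof of Theorem 2.2

In this appendix, $a\lesssim b$ means $a\le e^{C\Lambda}b$, and $\tilde O(b)$ is a quantity whose modulus is $\lesssim b$. The constant $C$ depends on $d$, but not on $C_0$ or on the constant $C_1$ below. In particular $B$, $M$ and $1/\min\rho_t$ are all $\lesssim1$.

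Put $\theta=e^{-C_1\Lambda}$. We choose $C_1\ge1$ large, and then $C_0$ much larger. Let $[0,t_0]\subset[0,T]$ be an interval on which $W_2(\mu_t,\rho_t)\le\theta$. We will show that $W_2(\mu_t,\rho_t)\le\theta/2$ on this interval. The theorem then follows from (ii) and continuity.

Let $s=\nabla\log\rho_t$, and let $\bar s\in\mathcal P$ be its Fourier truncation. By (i), $|m_\xi(s)|\le Be^{-|\xi|_1/B}$. Summing this bound, and using Cauchy's estimate, we get

$$\|s-\bar s\|_{C^1}\lesssim e^{-M/(2B)}\le\eta,\qquad\|\nabla s\|_\infty\le CB_t^2.\tag{9}$$

**Step 1: the velocity field is regular.** For $g\in\mathcal P$, Parseval's identity gives $\|g\|_*^2\lesssim\int|g|^2d\rho_t$. Also, $|g|^2$ has Lipschitz constant at most $2M\|g\|_*^2$. For large $C_1$, every probability measure $\alpha$ with $W_2(\alpha,\rho_t)\le2\theta$ therefore satisfies

$$\frac12\int|g|^2d\rho_t\le\int|g|^2d\alpha\le\frac32\int|g|^2d\rho_t\qquad(g\in\mathcal P).\tag{10}$$

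Thus $\|g\|_*^2\lesssim\int|g|^2d\mu_t$. For large $C_0$, the measure $\mu_t$ is $\eta$-nondegenerate throughout $[0,t_0]$.

Put $S=S[\mu_t]$, $w=S-\bar s$ and $\mathcal I=\int|w|^2d\mu_t$. By (2),

$$\mathcal I=-\int(\operatorname{div}w+w\cdot\bar s)\,d\mu_t.\tag{11}$$

Integration by parts gives $\int(\operatorname{div}w+w\cdot s)\,d\rho_t=0$. Hence

$$\mathcal I=-\int\operatorname{div}w\,d(\mu_t-\rho_t)-\int w\cdot s\,d(\mu_t-\rho_t)+\int w\cdot(s-\bar s)\,d\mu_t.\tag{12}$$

The first two integrands have Lipschitz constants $\lesssim\|w\|_*$. So $\|w\|_*^2\lesssim\mathcal I\lesssim(\theta+\eta)\|w\|_*$. For large $C_1$ this gives $M\|w\|_*\le1$. With (9), we obtain $\|\nabla S\|_\infty\le CB_t^2$.

**Step 2: a smooth proxy for the tokens.** Let $q_t$ be the image of $\rho_0$ under the flow of the time-dependent field $S[\mu_t]$. It is a smooth positive density. Couple $\mu_0$ and $\rho_0$ optimally and apply Grönwall's inequality. By (ii) and (iii),

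$$W_2(q_t,\mu_t)\le e^{C\int_0^TB_u^2du}\big(W_2(\rho_0,\mu_0)+\mathrm{Err}_\eta\big)\lesssim\eta.\tag{13}$$

For large $C_0$, (10) therefore applies to $q_t$ as well.

**Step 3: the derivative term cancels.** For $|\xi|_1\le M$, identity (4) holds up to an error whose time integral is at most $M\,\mathrm{Err}_\eta$. The moments of $\rho_t$ satisfy (4) exactly. By Duhamel's formula, (ii) and (iii), we get $|m_\xi(\mu_t-\rho_t)|\le(1+M)\eta$.

The function $\operatorname{div}w$ has only these frequencies, so the first term of (12) is $\tilde O(\eta)$. Using (9) and (13) for the other two terms,

$$\mathcal I=-\int w\cdot s\,(q_t-\rho_t)+\tilde O(\eta).$$

Let $\mathcal H=\int q_t\log(q_t/\rho_t)$, and recall that $\int(\sqrt{q_t}-\sqrt{\rho_t})^2\le\mathcal H$. By Cauchy–Schwarz and (10),

$$\Big|\int w\cdot s\,(q_t-\rho_t)\Big|\le B_t\Big(2\int|w|^2(q_t+\rho_t)\Big)^{1/2}\mathcal H^{1/2}\le B_t\sqrt{10\,\mathcal I\mathcal H}\le\frac{\mathcal I}2+5B_t^2\mathcal H.$$

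Consequently

$$\mathcal I\le10B_t^2\mathcal H+\tilde O(\eta).\tag{14}$$

**Step 4: entropy production.** We have $\partial_tq=-\operatorname{div}(qS)$ and $\partial_t\rho=-\operatorname{div}(\rho s)$. Differentiating and integrating by parts,

$$\partial_t\mathcal H=\int q_t\,\nabla\log\frac{q_t}{\rho_t}\cdot(S-s)=-\int\big(\operatorname{div}(S-s)+s\cdot(S-s)\big)\,q_t.$$

Replace $s$ by $\bar s$ using (9), and then $q_t$ by $\mu_t$ using (13). Each replacement costs $\tilde O(\eta)$, and the resulting expression is (11). By (14),

$$\partial_t\mathcal H=\mathcal I+\tilde O(\eta)\le10B_t^2\mathcal H+\tilde O(\eta).$$

Since $\mathcal H(0)=0$ and $\int B_t^2\,dt\le\Lambda$, we get $\mathcal H\lesssim\eta$. The torus is bounded, so Pinsker's inequality gives $W_2(q_t,\rho_t)\le C\mathcal H^{1/4}$. With (13), we conclude that $W_2(\mu_t,\rho_t)\lesssim\eta^{1/4}$. This is at most $\theta/2$ when $C_0$ is large. ∎

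## C. Proof of Theorem 5.1

### C.1. Reduction to the torus

Throughout, $n$ is large in terms of $d$. Let $H_u=e^{u\Delta}$ be the heat semigroup on $\mathbb T^d$. It moves any probability measure by at most $\sqrt{2du}$ in $W_2$. Let $\nu^\circ$ be the image of $\nu$ under $x\mapsto x/R \bmod 2\pi$, and put $T_\sigma=\sigma^2/(2R^2)$. The points $X_i/R$ are independent with law $H_{T_\sigma}\nu^\circ$. Let $\tilde\mu$ be their empirical measure.

With probability at least $1-n^{-c}$,

$$W_2(\tilde\mu,H_{T_\sigma}\nu^\circ)\le n^{-c},\qquad\max_{|\xi|_\infty\le\log n}|m_\xi(\tilde\mu-H_{T_\sigma}\nu^\circ)|\le n^{-1/3}.\tag{15}$$

The second bound follows from Hoeffding's inequality. For the first, a partition into $j^d$ cubes gives $\mathbb EW_2^2\le C(j^{-2}+\sqrt{j^d/n})$. Take $j=\lceil n^{1/(2d)}\rceil$ and apply Markov's inequality.

Next we bound the effect of decoding. Let $y\in\mathbb R$ and $\hat y\in[-\pi R,\pi R)$. If $|y|\le\pi R/2$, then $|\hat y-y|$ is at most three times their distance modulo $2\pi R$. Otherwise $|\hat y-y|\le3|y|\le2y^2/R$. Applying this in each coordinate,

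$$W_2^2(\hat\nu,\nu)\le9R^2W_2^2(\mu_T,\nu^\circ)+4R^{-2}\int_{|x|>\pi R/2}|x|^4d\nu.\tag{16}$$

In Table 1 we have $1/R\le\psi_n$, and the failure of (15) contributes at most $CR^2n^{-c}$ to the risk. It thus suffices to prove that, on the event (15),

$$W_2(\mu_T,\nu^\circ)\le C\psi_n/R.\tag{17}$$

For each encoder we choose $B$ and $\Lambda$ depending only on $(n,d)$, and set $M=\lceil2C_0B\Lambda\rceil$. In each case $M\le e^\Lambda$. We then exhibit a path $\rho_t$ that satisfies (i) and (ii) of Theorem 2.2, together with

$$W_2(\rho_T,\nu^\circ)+e^{-\Lambda}\le C\psi_n/R.\tag{18}$$

Condition (iii) is checked in Section C.5.

For the first two encoders we may assume $T_\sigma>\tau$. Otherwise $T=0$, and (15) gives $W_2(\mu_0,\nu^\circ)\le C\sqrt\tau$, which is (17). These two cases use the following lemma.

**Lemma C.1.** *Let $\alpha$ be a probability measure on $\mathbb T^d$, let $0<u\le1$, and let $\ell\ge1+\log(1/u)$. If $\rho=H_u\alpha\ge e^{-\ell}$, then $\rho$ is $C\sqrt{\ell/u}$-regular.*

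*Proof.* Extend $\alpha$ periodically to $\mathbb R^d$ and fix a real $x$. Let $U=x-Y$, where the law of $Y$ is proportional to $e^{-|x-y|^2/(4u)}\alpha(dy)$. Then

$$\mathbb Ee^{|U|^2/(8u)}=2^{d/2}\frac{H_{2u}\alpha(x)}{\rho(x)}\le Cu^{-d/2}e^\ell.$$

By Jensen's inequality, $\mathbb E|U|^2\le Cu\ell$. Moreover,

$$\rho(x+iy)=\rho(x)\,e^{|y|^2/(4u)}\,\mathbb Ee^{-iy\cdot U/(2u)}.$$

For $|y|_\infty\le c\sqrt{u/\ell}$, the last expectation has modulus at least $1/2$. On this strip,

$$\Big|\frac{\nabla\rho}{\rho}(x+iy)\Big|=\frac{\big|\mathbb E[(U+iy)e^{-iy\cdot U/(2u)}]\big|}{2u\,\big|\mathbb Ee^{-iy\cdot U/(2u)}\big|}\le C\sqrt{\ell/u}.\qquad∎$$

### C.2. The plain encoder

Take $\rho_t=H_u\nu^\circ$ with $u=T_\sigma-t\ge\tau$. The heat kernel is at least $e^{-C/u}$, so Lemma C.1 gives $B_t=C/u$. Condition (i) holds with $B$ and $\Lambda$ equal to suitable constant multiples of $1/\tau=R^4$.

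Then $M=O(R^8)=o(\log n)$ and $TM^2=O(R^{14})=o(\log n)$. Hence $\eta e^{-TM^2}=n^{-o(1)}$, and (ii) follows from (15). Finally, $W_2(\rho_T,\nu^\circ)\le C\sqrt\tau=C\psi_n/R$, which gives (18).

### C.3. Registers

The registers form a fraction $a\asymp\log^{-2}n$ of the tokens. Take

$$\rho_t=(1-a)H_u\nu^\circ+a,\qquad u=T_\sigma-t\ge\tau.$$

Lemma C.1 applies with $\ell=3\log\log n$ and gives $B_t=C\sqrt{\ell/u}$. Thus $\int B_t^2\,dt\le C\ell\log(1/\tau)\le C\ell^2$. Condition (i) holds with $B=C\sqrt{\ell/\tau}$ and $\Lambda=C\ell^2$, where the constants do not depend on $C_2\ge1$.

Choose $C_2$ so large that $M\le\frac12\log n$. Then $TM^2\le\frac18\log n$ and $\eta=n^{-o(1)}$. The grid has the same moments as the uniform measure up to degree $M$, and is within $n^{-c}$ of it in $W_2$. So (ii) follows from (15). Finally, $W_2(\rho_T,\nu^\circ)\le C(\sqrt\tau+\sqrt a)$, which gives (18).

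### C.4. The dithered encoder

**The kernel.** Let $Q=\lfloor c_1\log n\rfloor$, with $c_1=c_1(d)$ small. Let $\phi$ be the probability density on $\mathbb T$ proportional to

$$J(x)+J(x+\pi/Q),\qquad J(x)=\Big(\frac{\sin(Qx/2)}{\sin(x/2)}\Big)^4.$$

It is a trigonometric polynomial of degree less than $2Q$, and its normalizing constant is of order $Q^3$.

Put $\chi(x)=Q(1+Q|x|)^{-4}$ for $|x|\le\pi$. Since $\sin^4+\cos^4\ge1/2$, we have $\phi\ge c\chi$. For $|y|\le2/Q$ we have $|J(x+iy)|\le C\min(Q,1/|x|)^4$, so $|\phi(x+iy)|\le C\chi(x)$. With Cauchy's estimate, this gives for $|y|\le1/Q$

$$\phi\ge cQ^{-3},\quad\int x^2\phi\le CQ^{-2},\quad|\phi(x+iy)|+Q^{-1}|\phi'(x+iy)|\le C\phi(x).\tag{19}$$

Let $\Phi(x)=\int_0^x\phi(y)\,dy$, with Lebesgue measure, so that $\Phi(x+2\pi)=\Phi(x)+2\pi$. Put $p=\lfloor n^{1/d}\rfloor$. The offsets are the points of

$$\{\Phi^{-1}(2\pi j/p):0\le j<p\}^d.$$

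Let $\gamma$ be the uniform measure on them, and let $\varphi=\phi^{\otimes d}$. Then $\mu_0=\gamma\star\tilde\mu$.

**Condition (i).** Here $T=T_\sigma$. Define the trigonometric polynomials

$$\rho_t=e^{-t\Delta}(\varphi\star\tilde\mu),\qquad f_t=\varphi\star H_{T-t}\nu^\circ.$$

By (15), the Fourier coefficients of $\rho_t-f_t$ are at most $e^{4dQ^2T}n^{-1/3}\le n^{-1/4}$ for small $c_1$. So $\rho_t-f_t$ and its gradient are at most $n^{-1/5}$ on the strip $|y|_\infty\le1/Q$.

By (19), $f_t\ge cQ^{-3d}$, and $|\nabla f_t(x+iy)|\le CQf_t(x)$ on this strip. It follows that $\rho_t$ is a positive probability density, and that for $|y|_\infty\le c/Q$,

$$|\rho_t(x+iy)|\ge\tfrac12f_t(x),\qquad|\nabla\rho_t(x+iy)|\le CQf_t(x).$$

We may therefore take $B_t=B=CQ\ge Q$, with $C$ independent of $c_1$. Set $\Lambda=(\log n)/(2dC_0)$. Since $TB^2\le Cc_1^2\log n$, condition (i) holds for small $c_1$. With these choices,

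$$\eta=n^{-1/(2d)},\qquad M=O(\log^2n),\qquad TM^2=O(\log^3n).$$

**Condition (ii).** The map $\Phi^{-1}$ is $CQ^3$-Lipschitz. Hence

$$W_2(\mu_0,\rho_0)\le W_2(\gamma,\varphi)\le CQ^3/p\le\eta.$$

On the complex disc of radius $c/M$ about a real point $x$, (19) gives $|\Phi'(z)-\Phi'(x)|\le\Phi'(x)/2$. So $\Phi$ is injective on this disc. By Rouché's theorem, its image contains the disc of radius $b=c'Q^{-3}/M$ about $\Phi(x)$. The local inverses agree on the real line, so they extend $\Phi^{-1}$ holomorphically to $|\operatorname{Im}z|<b$, with $|\operatorname{Im}\Phi^{-1}|\le1/M$.

For an integer $|\xi|\le M$, the periodic function $\exp(-i\xi\Phi^{-1})$ is thus bounded by $e$ on this strip. Its $j$-th Fourier coefficient is at most $e^{1-b|j|}$. Its average over the $p$ grid points therefore differs from its mean $m_\xi(\phi)$ by at most $Ce^{-bp}$. Taking products over coordinates, for $|\xi|_1\le M$,

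$$|m_\xi(\mu_0-\rho_0)|\le|m_\xi(\gamma-\varphi)|\le Ce^{-bp}\le\eta e^{-TM^2},$$

because $bp\ge n^{1/(2d)}$. This proves (ii).

Finally, $W_2(\rho_T,f_T)\le Cn^{-1/10}$, and $W_2(f_T,\nu^\circ)\le C/Q$ by (19). This gives (18).

### C.5. End of the upper bound

Since $T\le1/2$ and $L\ge1/\varepsilon$, we have $h\le\varepsilon/2$. Both choices of $\beta$ satisfy $\beta\le c/(NM^2)$. By Proposition 2.1, condition (iii) follows from

$$C\eta^{-2}e^{TM^2}M^2G^{1/2}\le\beta^{-1/4}.$$

For the narrow head and any encoder, the left side is $\exp(O(\log^3n))$ and the right side is $\exp(\frac14\log^4n)$. For the wide head and the first two encoders, the left side is at most $n^{1/8+o(1)}$ and the right side is $n^{1/2}$.

Theorem 2.2 now gives $W_2(\mu_T,\rho_T)\le e^{-\Lambda}$. With (18), this proves (17).

### C.6. The lower bound

Put $\omega=2\sqrt{\log(2n)}/\sigma$ and $\nu_\pm=(1\pm\sin\omega x_1)\,\mathcal N(0,I_d)$. Both measures have fourth moment $d(d+2)$. The 1-Lipschitz test function $\omega^{-1}\sin\omega x_1$ shows that $W_2(\nu_+,\nu_-)\ge1/(2\omega)$.

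Relative to $\mathcal N(0,(1+\sigma^2)I_d)$, the two laws of an observation have densities

$$1\pm\exp\Big(-\frac{\omega^2\sigma^2}{2(1+\sigma^2)}\Big)\sin\frac{\omega x_1}{1+\sigma^2}.$$

Their total variation distance is at most $e^{-\omega^2\sigma^2/4}=1/(2n)$. The two laws of the sample are therefore within $1/2$ in total variation. Le Cam's two-point bound gives a risk of at least $c\omega^{-2}\ge c'\sigma^2/\log n$. ∎

## D. Proof of Theorem 5.2

In this appendix, constants may depend on $k$.

### D.1. Convergence at the singular time

Lift the tokens to $x\in\mathbb R^n$, and put

$$f(z)=(z,\cos z,\sin z,\dots,\cos kz,\sin kz),\qquad\mathbf m(x)=\sum_if(x_i).$$

The coordinates of $f'$ form a basis of $\mathcal P$, and $-f''=\Xi f$ with $\Xi=\operatorname{diag}(0,1,1,\dots,k^2,k^2)$. Let $\mathsf J(x)$ be the Jacobian of $\mathbf m$. For $a\in\mathbb R^{2k+1}$ we have $\mathsf J^\top a=(p_a(x_i))_i$, where $p_a=a\cdot f'\in\mathcal P$. By (2), the score flow is

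$$\dot x=\mathsf J^\top(\mathsf J\mathsf J^\top)^{-1}\Xi\,\mathbf m(x),\qquad\text{so}\qquad\mathbf m(x(t))=e^{t\Xi}\mathbf m(x(0)).$$

By trigonometric interpolation, the rank of $\mathsf J(x)$ is the smaller of $2k+1$ and the number of distinct positions modulo $2\pi$. The vector field is thus smooth outside the closed null set $\Sigma$ of configurations with at most $2k$ distinct positions.

The sum $\sum_i\cos x_i(t)=e^t\sum_i\cos x_i(0)$ is bounded, so $T^*<\infty$ for almost every $x(0)$. All tokens follow the same smooth periodic field, so no difference $x_i-x_j$ crosses a multiple of $2\pi$. Since $\sum_ix_i$ is conserved, the path is bounded. Its set of limit points as $t\uparrow T^*$ is nonempty and connected, and by maximality it lies in $\Sigma$.

The set $\Sigma$ is a countable union of strata. A stratum is specified by the partition of the tokens into $j\le2k$ coinciding groups, and by the multiples of $2\pi$ between tokens of the same group. It is an open subset of an affine space of dimension $j$. On the product of each stratum with $\mathbb R$, consider

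$$\Psi(y,t)=e^{-t\Xi}\mathbf m(y)\in\mathbb R^{2k+1}.$$

By Sard's theorem, almost every vector is a regular value of all these maps. Since $\mathbf m$ is a submersion off $\Sigma$, the vector $\mathbf m(x(0))$ is such a value for almost every $x(0)$.

Fix such an $x(0)$ and a limit point $y$. Then $\Psi(y,T^*)=\mathbf m(x(0))$. Regularity forces $j=2k$ and makes $\Psi$ a local diffeomorphism at $(y,T^*)$. Near $y$, the set $\Sigma$ coincides with the stratum of $y$. So $y$ is an isolated limit point, and by connectedness $x(t)\to y$.

Let the unit vector $a$ span the kernel of $\mathsf J(y)^\top$. The derivative of $\mathbf m$ along the stratum has image $a^\perp$. Since the derivative of $\Psi$ is invertible,

$$a\cdot\Xi\,\mathbf m(y)\ne0.\tag{20}$$

### D.2. The shape of the limit

Multiply the vector field by $\det(\mathsf J\mathsf J^\top)$ to obtain

$$W(x)=\mathsf J^\top\operatorname{adj}(\mathsf J\mathsf J^\top)\,\Xi\,\mathbf m(x).$$

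This field is smooth on $\mathbb R^n$. It is periodic because $\Xi$ annihilates the first coordinate. Its time-one map is therefore a diffeomorphism of $\mathbb R^n$.

Near $y$, the smallest eigenvalue of $\mathsf J\mathsf J^\top$ is simple and has a smooth unit eigenvector $a(x)$ with $a(y)=a$. This eigenvalue equals $|\mathsf J(x)^\top a(x)|^2=O(|x-y|^2)$. Hence

$$\operatorname{adj}(\mathsf J\mathsf J^\top)=c(x)\,a(x)a(x)^\top+O(|x-y|^2),$$

with $c$ smooth and $c(y)>0$. It follows that

$$W(x)_i=\vartheta\,p_{a(x)}(x_i)+O(|x-y|^2),\qquad\vartheta=c(y)\,a\cdot\Xi\,\mathbf m(y).$$

By (20), $\vartheta\ne0$. Also $W(y)=0$. An equilibrium cannot be reached in finite time, so our path is a reparametrization of the whole forward orbit of $x(0)$ under $W$.

Suppose that two tokens $i\ne j$ share a position in $y$. The expansion gives, for every $u\in\mathbb R^n$,

$$(\nabla W(y)u)_i-(\nabla W(y)u)_j=\vartheta\,p_a'(y_i)\,(u_i-u_j).$$

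So $\vartheta p_a'(y_i)$ is an eigenvalue of $\nabla W(y)$.

The nonzero polynomial $p_a\in\mathcal P$ vanishes at the $2k$ positions of $y$. These are therefore all its zeros, and they are simple. Hence $\vartheta p_a'$ is positive at every second position. If one of those $k$ positions held two tokens, the derivative of the time-one map at $y$ would have an eigenvalue greater than 1.

We now use a consequence of the center-stable manifold theorem (Lee et al., 2019). For a $C^1$ self-map of $\mathbb R^n$ with everywhere invertible derivative, the points whose iterates converge to some fixed point having an eigenvalue of modulus greater than 1 form a Lebesgue null set. Thus, for almost every $x(0)$, each of those $k$ positions holds a single token.

Finally, let $T<T^*$. On a compact neighborhood of $x([0,T])$, all configurations are $\kappa$-nondegenerate for some $\kappa>0$, and the field (3) is Lipschitz. Apply Proposition 2.1 and Grönwall's inequality up to the exit time from this neighborhood. For small $\beta$ the transformer does not exit, and it converges uniformly to $x(t)$ as $\beta\to0$. This proves (a).

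### D.3. A moment comparison

The next lemma adapts the interpolation method of Wu & Yang (2020) to the circle and to $W_2$.

**Lemma D.1.** *Let $\alpha,\alpha'$ be probability measures on $\mathbb T$, and suppose that the support $E$ of $\alpha$ has at most $k$ points. If $|m_j(\alpha-\alpha')|\le\delta^{2k}$ for $|j|\le k$, then*

$$\int\operatorname{dist}(x,E)^{2k}\,d\alpha'\le C\delta^{2k},\qquad W_2(\alpha,\alpha')\le C\delta.$$

*Proof.* List $E$ as $a_1,\dots,a_k$, with repetitions if needed, and put $P(x)=\prod_l|e^{ix}-e^{ia_l}|^2$. This is a trigonometric polynomial of degree $k$ with bounded coefficients. It vanishes on $E$, so $\int P\,d\alpha'\le C\delta^{2k}$. Since $P\ge c\operatorname{dist}(\cdot,E)^{2k}$, the first claim follows.

The operator $g\mapsto(g(x)-g(a))/(e^{ix}-e^{ia})$ is bounded from $C^j(\mathbb T)$ to $C^{j-1}(\mathbb T)$, uniformly in $a$. Given a smooth $g$, apply these operators to $e^{ikx}g$ at the nodes $a_1,a_1,\dots,a_k,a_k$. The resulting Newton expansion writes $g=g_0+g_1$. Here $g_0$ has frequencies in $[-k,k-1]$ and coefficients at most $C\|g\|_{C^{2k}}$, while $|g_1|\le C\|g\|_{C^{2k}}P$. Therefore

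$$\Big|\int g\,d(\alpha-\alpha')\Big|\le C\delta^{2k}\|g\|_{C^{2k}}.\tag{21}$$

Let $\bar\alpha$ be the image of $\alpha'$ under a nearest-point map onto $E$. By the first claim, $W_2(\alpha',\bar\alpha)\le C\delta$.

Take a minimum spanning tree of $E$. Removing an edge $e$ of length $r_e$ splits $E$ into two sets $E_e$ and $E\setminus E_e$ at distance $r_e$. Choose a smooth $g$ with values in $[0,1]$ and $\|g\|_{C^{2k}}\le Cr_e^{-2k}$, equal to 1 within $r_e/3$ of $E_e$ and to 0 within $r_e/3$ of $E\setminus E_e$. By (21), the first claim and Markov's inequality,

$$|\alpha(E_e)-\bar\alpha(E_e)|\le\min\{1,C(\delta/r_e)^{2k}\}\le C(\delta/r_e)^2.$$

On $E$, the squared distance is at most $k$ times the tree metric with edge lengths $r_e^2$. The optimal transport cost between $\alpha$ and $\bar\alpha$ for that metric is $\sum_er_e^2|\alpha(E_e)-\bar\alpha(E_e)|$. Thus $W_2^2(\alpha,\bar\alpha)\le C\delta^2$. ∎

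### D.4. The statistical rate

Since $\sigma>0$, part (a) applies almost surely. Let $\mu_*$ be the limiting empirical measure. Move its $k$ stray tokens onto one of the other $k$ points, and call the result $\nu_*$. This measure has at most $k$ atoms, and

$$|m_j(\mu_*-\nu_*)|\le2k/n,\qquad W_2^2(\mu_*,\nu_*)\le C/n.$$

We use the notation of Section C.1 with $R=1$. By (4), $m_j(H_{T^*}\mu_*)=m_j(\tilde\mu)$ for $|j|\le k$. Define $\delta\ge0$ by

$$\delta^{2k}=e^{k^2/2}\max_{|j|\le k}\big|m_j(H_{T^*}\nu_*-H_{T_\sigma}\nu^\circ)\big|.$$

Then $\mathbb E\delta^{2k}\le Cn^{-1/2}$, and so $\mathbb E\delta^2\le Cn^{-1/(2k)}$ by Jensen's inequality.

Put $u=|T^*-T_\sigma|$. Let $(\alpha,\alpha'')=(\nu_*,\nu^\circ)$ if $T^*\le T_\sigma$, and $(\alpha,\alpha'')=(\nu^\circ,\nu_*)$ otherwise. Since $\min(T^*,T_\sigma)\le1/2$, cancelling the common heat factor shows that $\alpha$ and $\alpha'=H_u\alpha''$ satisfy the hypothesis of Lemma D.1.

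If $u>0$, the density of $\alpha'$ is at most $C/\sqrt{u\wedge1}$. At least half of its mass therefore lies at distance $c\sqrt{u\wedge1}$ or more from the atoms of $\alpha$. The first claim of Lemma D.1 gives $u\wedge1\le C\delta^2$. The second gives

$$W_2(\nu_*,\nu^\circ)\le W_2(\alpha,\alpha')+W_2(\alpha',\alpha'')\le C\delta+C\sqrt{u\wedge1}\le C\delta.$$

The last term of (16) vanishes because $\nu$ is supported in $[-1,1]$. Hence $W_2^2(\hat\nu,\nu)\le C(\delta^2+1/n)$. Also $\min\{1,|2T^*-\sigma^2|\}\le2(u\wedge1)\le C\delta^2$. Taking expectations proves (b). ∎
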